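# Combining Regression Procedures without Bounds on the Signal or the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a countable list of regression procedures with weights $\pi_j$, we construct one procedure whose squared $L_2$ risk exceeds that of the $j$th by at most a universal constant times $\Psi(\log(e/\pi_j)/N)$. Here $N$ is a validation sample size, and $\Psi(\lambda)$ is the largest part of $EY^2$ carried by a design region of probability $\lambda$. The only assumption is $EY^2<\infty$. The regression function, the variance function and the candidate estimators may all be unbounded, and the construction uses no information about their size. The inequality has leading constant one and also holds with high probability. Its remainder is of optimal order for every distribution of $E(Y^2\mid X)$, even against a statistician who is given the design law, the variance function and Gaussian errors. We also confirm a conjecture of Yang (2000): the candidates cannot in general be matched at the full sample size, even if there are only two of them and any constant factor is allowed.

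*Keywords:* Adaptive estimation, aggregation, heavy tails, heteroscedasticity, oracle inequality.

## 1. Introduction

Kernel smoothers, splines, trees and neural networks suit different regression functions, and one seldom knows which suits the data at hand. Yang (2000) showed that a choice is unnecessary. Suppose the errors are Gaussian, the regression function satisfies $|u|\le A$, and the error standard deviation satisfies $\bar\sigma^{-1}\le\sigma(x)\le\bar\sigma$, with $A$ and $\bar\sigma$ known. His Theorem 1 combines procedures $\delta_j$ with weights $\pi_j$, and trial variance functions $\sigma_k^2$ with weights $\omega_k$, into a procedure of risk at most

$$
C_{A,\bar\sigma}\Big\{\inf_k\Big(\frac{\log(1/\omega_k)}N+\|\sigma^2-\sigma_k^2\|^2\Big)+\inf_j\Big(\frac{\log(1/\pi_j)}N+\frac1N\sum_{t=n-N+1}^nR(t;\delta_j)\Big)\Big\}. \tag{1}
$$

Here $R(t;\delta)$ is the risk of $\delta$ at sample size $t$.

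The bounds $A$ and $\bar\sigma$ are rarely known, and often they do not exist. A linear function of a Gaussian covariate is already unbounded. In this paper we remove these bounds, together with the Gaussian assumption and the variance list, and we determine the price of combining when only $EY^2<\infty$ is assumed.

Several parts of (1) have been improved before. With known bounds, leading constant one is attainable without a variance list, both in expectation (Catoni (2004), Juditsky, Rigollet and Tsybakov (2008), Audibert (2009)) and in deviation (Audibert (2007), Lecué and Rigollet (2014), Wintenberger (2017)). The remainder $\log M/N$ for $M$ candidates is optimal (Tsybakov (2003)). The recent results of Høgsgaard, Rebeschini and Wegel (2026a, 2026b) also concern bounded responses.

Two results for unbounded candidates are closest to ours. Mourtada, Vaškevičius and Zhivotovskiy (2021) obtain the remainder $m^2(z+\log M)/N$ with probability $1-e^{-z}$. They assume $E(Y^2\mid X)\le m^2$, and their procedure uses $m$. The data-driven truncation of Gerchinovitz (2013) needs no bound, and yields the remainder $E(\max_{i\le N}Y_i^2)\log(e/\pi_j)/N$ in expectation. This loses a factor $\log N$ for Gaussian errors and a power of $N$ for heavy-tailed errors. Up to a constant, our remainder is never larger than either of these, and it is attained without knowing any scale. A different line of work, due to Mendelson (2017, 2019), handles heavy tails through conditions on the candidates such as norm equivalence. We impose no such conditions.

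Section 2 fixes notation, and Section 3 gives the recipe and the main bound. Section 4 treats function classes. Section 5 contains the lower bounds. A discussion is in Section 6 and the proofs are in Section 7.

## 2. Some preliminaries

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X$ takes values in any measurable space and $EY^2<\infty$. Write $Z^t=(Z_1,\dots,Z_t)$ and

$$
u(x)=E(Y\mid X=x),\qquad \sigma^2(x)=\operatorname{Var}(Y\mid X=x),\qquad w^2=u^2+\sigma^2 .
$$

The norm $\|\cdot\|$ is that of $L_2(P_X)$, and the loss of a function $f$ is $L(f)=\|f-u\|^2$. A procedure $\delta_j$ produces a measurable estimator $\hat u_{j,t}$ from $Z^t$, with risk $R(t;\delta_j)=EL(\hat u_{j,t})$. The weights $\pi_j$ are positive and sum to one.

Let $Q$ be the nonincreasing rearrangement of $w^2(X)$ on $(0,1)$. Our remainder is the concave function

$$
\Psi(\lambda)=\int_0^{\lambda\wedge1}Q(v)\,dv .
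$$

When $P_X$ has no atoms, $\Psi(\lambda)=\sup\{E[Y^2\mathbf 1\{X\in S\}]:P_X(S)\le\lambda\}$.

A smaller remainder is available if the candidates happen to be bounded. Let $B\in(0,\infty]$ satisfy $|\hat u_{j,t}|\le B$ for all $j$ and $t$. The value $B=\infty$ is always allowed. Put

$$
\Gamma(a)=\min\{1,B^2/a^2\}\,E[w^2\mathbf 1\{w>a\}],\qquad \psi_B(\lambda)=\inf_{a>0}\{\lambda a^2+\Gamma(a)\}.
$$

The function $\Gamma$ is nonincreasing. For $a^2=\Psi(\lambda)/\lambda$ we have $P(w>a)\le\lambda$, and therefore

$$
\psi_B(\lambda)\le2\Psi(\lambda). \tag{2}
$$

For an integer $m$, $T_m$ denotes truncation to $[-2^m,2^m]$, and $T_{-\infty}=0$. The letter $C$ denotes universal constants, whose values may change.

## 3. General adaptation risk bounds

### 3.1. A recipe that needs no scale

Choose an integer $N\ge1$ with $n_0=n-4N\ge1$, and a confidence parameter $z\ge1$. For bounds on the risk, take $z=1$. Cut the last $4N$ observations into four consecutive parts of size $N$, one for each step below.

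Let $K$ be the least odd integer with $K\ge2z+16$. If $N<K$, output the zero function. Otherwise put $s=\lfloor N/K\rfloor$ and $\kappa=2^{16}$. The recipe uses two devices.

*Comparisons.* In the part being used, fix $K$ disjoint blocks of size $s$. Let $\widehat D_\theta(g,f)$ be the median of the $K$ block averages of

$$
(g(X)-Y)^2-(f(X)-Y)^2+\theta\,(f(X)-g(X))^2 .
$$

It estimates $D_\theta(g,f)=L(g)-L(f)+\theta\|f-g\|^2$.

*Mixing at level $m$.* Put $\eta=4^{-m}/64$. An expert is a sequence of functions $f_t$, $n_0\le t<n_0+N$, such that $|f_t|\le2^m$ and $f_t$ is determined by $Z^t$. Countably many experts are given, with initial weights summing to one. The forecast $g_t$ is their average under the current normalized weights. On seeing $Z_{t+1}=(X,Y)$, multiply the weight of each expert by

$$
\exp\big\{T_0\big(\eta d\,(Y-g_t(X))\big)-\eta d^2/4\big\},\qquad d=f_t(X)-g_t(X). \tag{3}
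$$

**Step 1: one estimator for each scale.** For each $k\in\mathbb Z$, run the mixing rule at all levels $m$ with $k-\lceil\log_4s\rceil\le m\le k$. The experts at level $m$ are:

- the zero function, with weight $1/3$;
- the forecasts of level $m-1$ (zero at the lowest level), with weight $1/3$;
- the truncated candidates $T_m\hat u_{j,t}$, with weights $\pi_j/3$.

Let $G_k$ be the average of the $N$ forecasts at the top level $k$.

**Step 2: a common truncation.** Call $m\in\mathbb Z$ *too small* if

$$
\widehat D_{1/4}(T_mG_k,G_k)>\kappa4^k/s\quad\text{for some }k>m .
$$

Let $\hat m=1+\sup\{m:m\text{ is too small}\}$ and $H_k=T_{\hat m}G_k$. If $\hat m=\pm\infty$, output zero.

**Step 3: mixing the scales.** For $k\ge\hat m$ and $i,i'\in\mathbb Z$, put

$$
b_{k,i}=\kappa4^{k+|i-k|}/s,\qquad c_k(i,i')=\widehat D_{-1/2}(H_i,H_{i'})+b_{k,i},
$$

and extend $c_k$ bilinearly to probability vectors. Choose a finitely supported probability vector $\nu$ such that

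$$
c_k(\nu,\nu)\le c_k(i,\nu)\quad\text{for all }i\in\mathbb Z, \tag{4}
$$

and set $F_k=\sum_i\nu_iH_i$.

To see that $\nu$ exists, note that $U=\sup_{i,i'}|\widehat D_{-1/2}(H_i,H_{i'})|$ is finite because $|H_i|\le2^{\hat m}$. Every finite symmetric two-player game has a symmetric mixed equilibrium (Nash (1951)). This gives (4) on the finite set $\{i:b_{k,i}\le b_{k,k}+2U\}$, and outside that set $c_k(i,\nu)\ge c_k(k,\nu)$. Taking the lexicographically first equilibrium makes the choice measurable.

**Step 4: descent.** *Reject* $k\ge\hat m$ if $\widehat D_{1/4}(F_k,H_i)>2b_{k,i}$ for some $i$. Let $\hat k$ be the least $k\ge\hat m$ such that no $k'\ge k$ is rejected. Output $\hat u_n=F_{\hat k}$, or zero if there is no such $k$. Call the resulting procedure $\delta^*$.

Several ingredients are borrowed. Sequential mixing followed by averaging is the method of Yang (2000) and Catoni (2004). The update (3) joins a second-order correction, as in Wintenberger (2017), to a bounded influence function, as in Catoni (2012). Medians of means go back to Nemirovsky and Yudin (1983), and Lugosi and Mendelson (2020) use them to compare risks. Condition (4) is a median version of the first-order condition for $Q$-aggregation (Dai, Rigollet and Zhang (2012)). Comparison across scales is in the spirit of Lepski (1991).

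The new point is to pay nothing for the infinitely many scales. Scales above the right one cause trouble with geometrically small probability. Scales below it are unreliable, and a union bound over them would cost an unbounded factor. Steps 2 and 4 therefore stop at the first rejection met from above, so that only the highest harmful scale has to be detected.

### 3.2. Risk bound

Let $\bar L_j=N^{-1}\sum_{t=n_0}^{n_0+N-1}L(\hat u_{j,t})$.

**THEOREM 1:** *There is a universal constant $C$ such that, for every list of procedures, every distribution with $EY^2<\infty$, every $j$ and every $y\ge1$,*

$$
P\Big\{\|\hat u_n-u\|^2>\bar L_j+Cy\,\psi_B\Big(\frac{z+\log(1/\pi_j)}N\Big)\Big\}\le\frac{e^{-z}}{y^2}. \tag{5}
$$

*In particular, with $z=1$,*

$$
R(n;\delta^*)\le\inf_j\Big\{\frac1N\sum_{t=n_0}^{n_0+N-1}R(t;\delta_j)+C\,\Psi\Big(\frac{\log(e/\pi_j)}N\Big)\Big\}, \tag{6}
$$

*and (6) also holds with $\psi_B$ in place of $\Psi$.*

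REMARKS:

1. The recipe uses neither $B$ nor any feature of the distribution.

2. The list may depend on $n$. If every candidate is frozen at sample size $n_0$, the average in (6) becomes $R(n_0;\delta_j)$.

3. A fixed pilot $f_0\in L_2(P_X)$ can be subtracted from the responses and the candidates, and added back at the end. This replaces $w^2$ by $\sigma^2+(u-f_0)^2$.

4. By Jensen's inequality,
$$
E\max_{i\le N}Y_i^2\ge E\max_{i\le N}w^2(X_i)=\int_0^1Q(v)N(1-v)^{N-1}dv\ge \frac Ne\,\Psi(1/N).
$$
Since $\Psi$ is concave, the remainder in (6) is at most a constant times $E(\max_i Y_i^2)\log(e/\pi_j)/N$.

Three cases illustrate the bound. Write $\lambda_j=\log(e/\pi_j)/N$.

*Case 1. Bounded signal and variance.* If $|u|\le A$ and $\sigma\le\bar\sigma$, the remainder is at most $C(A^2+\bar\sigma^2)\lambda_j$. Our averaging window is about a quarter of the window in (1) of length $4N+1$. So, up to an additive term of order $1/N$, we recover (1) with its whole first infimum deleted. Neither $A$ nor $\bar\sigma$ is known, the errors need only two moments, and no factor such as $\log\log N$ is lost.

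*Case 2. Unbounded signal or variance.* If $\|w\|_p^p=Ew^p<\infty$ for some $p>2$, Hölder's inequality gives the remainder $C\|w\|_p^2\lambda_j^{1-2/p}$. If $w(X)$ is sub-Gaussian, the remainder is of order at most $\lambda_j\log(e/\lambda_j)$ for $\lambda_j\le1$. For every distribution with $EY^2<\infty$, it tends to zero as $N\to\infty$.

*Case 3. Bounded candidates.* If $B<\infty$ and $Ew^p<\infty$ for some $p\ge2$, then $\Gamma(a)\le B^2a^{-p}Ew^p$. The remainder is at most

$$
C(B^2Ew^p)^{2/(p+2)}\lambda_j^{p/(p+2)}.
$$

This rate was obtained in expectation under $E|Y|^p<\infty$ by Juditsky, Rigollet and Tsybakov (2008) and Audibert (2009), with tuning that depends on $p$. Here one procedure attains it for all $p$.

## 4. Adaptation over classes of distributions

Let $\mathcal P_1,\mathcal P_2,\dots$ be classes of distributions, and let $R(\mathcal P_j;n)$ be the minimax risk of $\mathcal P_j$. No bound common to the classes is needed.

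**COROLLARY 1:** *Suppose that for each $j$ there is $p_j\in(2,\infty]$ with $\sup_{\mathcal P_j}\|w\|_{p_j}<\infty$. Then there are constants $C_j$ and a single procedure $\delta^*$ such that, for all $j$ and $n\ge8$,*

$$
\sup_{\mathcal P_j}R(n;\delta^*)\le R(\mathcal P_j;\lceil n/2\rceil)+C_j\,n^{-1+2/p_j}.
$$

PROOF: Take $N=\lfloor n/8\rfloor$ and $\pi_j=2^{-j}$. Let the $j$th candidate use only $Z^{\lceil n/2\rceil}$ and come within $1/n$ of the minimax risk of $\mathcal P_j$. Apply Cases 1 and 2. ∎

When $p_j=\infty$, every class that is rate-regular in the sense of Yang (2000), with rate no faster than $1/n$, is thus estimated at its minimax rate. This includes the parametric rate itself.

## 5. Limits of adaptation

The remainder $\Psi$ is necessary for every law of $w$, not only in a worst case.

**THEOREM 2:** *Let $Q\ge0$ be any nonincreasing integrable function on $(0,1)$. Let $X$ be uniform on $(0,1)$, and let the errors be Gaussian with known variance $Q(x)/2$. For all $n\ge1$ and $M\ge2$ there are functions $f_1,\dots,f_M$ with $f_j^2=Q/2$ such that every estimator $\tilde u$ based on $Z^n$ satisfies*

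$$
\max_{u\in\{f_1,\dots,f_M\}}E\|\tilde u-u\|^2\ge\frac1{24}\Psi\Big(\frac{\log(eM)}n\Big).
$$

*For every $z\ge1$ there are also two such functions for which every $\tilde u$ satisfies*

$$
\max_{u\in\{f_1,f_2\}}P\{\|\tilde u-u\|^2\ge\Psi(z/n)/4\}\ge e^{-z}/2.
$$

In this model $w^2=Q$, and one of the constant procedures $f_j$ has risk zero. So for uniform weights and $N$ of order $n$, the remainder $\Psi$ is optimal up to a universal constant, in expectation and in deviation.

Both (1) and (6) evaluate the candidates at sample sizes below $n$. Yang (2000, Section 3.2) suspected that $R(n;\delta_j)$ cannot be used instead, but had no counterexample. The next result supplies one within his model.

**THEOREM 3:** *Let $X$ be uniform on $[0,1]$ and let the errors be standard normal. For every $C_0\ge1$ there are $c>0$ and two procedures $\delta_+,\delta_-$ with the following property. For all large $n$ and every procedure $\delta$, there is $u$ with $|u|\le1$ such that*

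$$
R(n;\delta)\ge C_0\min\{R(n;\delta_+),R(n;\delta_-)\}+c\,\frac{\log n}n .
$$

## 6. Discussion

Theorems 1 and 2 identify the price of combining arbitrary procedures. A list of $M$ candidates can disagree on a region of probability about $\log M/n$ that the sample misses. The price is the part of $EY^2$ that such a region can carry. Ignorance of the size of the signal, of the variance function and of the error distribution adds only a constant factor.

The result has limitations. The constants are large, and the recipe is not designed for computation. The confidence level is an input to (5). For finite $B$, we do not claim that $\psi_B$ is optimal for every law of $w$. Finally, Theorem 2 concerns the least favorable list. Lists with more structure, such as those in Mendelson (2017, 2019), can admit smaller remainders.

## 7. Proofs of the results

The proof of Theorem 1 uses Lemmas 1 and 2, which are stated and proved at the end of this section. Call an integer $m$ *admissible* if $\Gamma(2^m)\le4^m/s$. Every integer above an admissible one is admissible. All functions formed by the recipe are bounded by $B$.

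**PROOF OF THEOREM 1:** Fix $j$ and $a>0$. It suffices to prove (5) with $\psi_B$ replaced by $a^2(z+\log(1/\pi_j))/N+\Gamma(a)$, and then to take the infimum over $a$.

*Reductions.* For every $f$ with $|f|\le B$,

$$
L(T_mf)\le L(f)+\Gamma(2^m),\qquad L(0)\le L(f)+a^2+\Gamma(a). \tag{7}
$$

The first inequality is trivial if $B\le2^m$. Otherwise, truncation can increase the squared error only where $|u|>2^m$, and there by at most $u^2$. For the second, use $u^2-(f-u)^2\le\min\{w^2,2Bw\}$ and $2Bw\le a^2+B^2w^2/a^2$.

Since $K\le20z$, the second inequality settles the case $N<K$. Assume $N\ge K$, and put

$$
\lambda=\frac1s+\frac{\log(1/\pi_j)}N\le40\,\frac{z+\log(1/\pi_j)}N,\qquad r=\lambda a^2+\Gamma(a).
$$

We may assume $\lambda\le1$. Indeed, if $\lambda>1$, then $L(0)\le\bar L_j+r$ by (7). We can then replace $\delta_j$ by the zero expert, for which the argument below applies with $\pi_j=1$ and $\lambda=1/s$.

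Let $m$ and $l$ be the least integers with $4^m\ge r/\lambda$ and $4^l\ge sr$, respectively. Then

$$
2^m\ge a,\qquad 4^m\lambda<4r,\qquad 4^l/s<4r,\qquad 0\le l-m\le\lceil\log_4s\rceil . \tag{8}
$$

Also $\Gamma(2^l)\le\Gamma(2^m)\le r\le4^l/s$, so $l$ is admissible.

Fix an integer $q\ge0$ and put $\alpha=e^{-z}4^{-8q}$. We will show that

$$
P\{L(\hat u_n)>\bar L_j+C4^{4q}r\}\le\alpha. \tag{9}
$$

Taking the least $q$ with $4^{4q}\ge y$ then gives (5). Integration over $y$ and (2) give (6).

*Step 1.* Consider the chain of levels that produces $G_l$. At level $m$, apply Lemma 1 to the expert $T_m\hat u_{j,t}$, which has weight $p_m=\pi_j/3$. At each level $m<i\le l$, apply it to the forecasts of level $i-1$, which have weight $p_i=1/3$. Denote the regrets by $\mathrm{Reg}_i$, and set

$$
\xi_i=\mathrm{Reg}_i-32N\phi(2^i)-128\cdot4^i\log(1/p_i).
$$

The lemma gives $E\exp\{\xi_i/(256\cdot4^i)\}\le1$. By convexity of the exponential,

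$$
E\exp\Big\{\sum_{i=m}^l\xi_i\Big/\Big(256\sum_{i=m}^l4^i\Big)\Big\}\le1.
$$

Hence $\sum_i\xi_i\le342\cdot4^l\log(2/\alpha)$ with probability at least $1-\alpha/2$.

Summing either geometric series in the definition of $\phi$ gives $\sum_{i\ge m}\phi(2^i)\le2\Gamma(2^m)\le2r$. The regrets telescope to the regret of the top level against $T_m\hat u_{j,t}$. Divide by $N$, and use the convexity of $L$, (7), (8) and $z/N\le1/s$. With probability at least $1-\alpha/2$,

$$
L(G_l)\le\bar L_j+C(1+q)r. \tag{10}
$$

*Step 2.* Condition on the data used so far. If $\hat m>l+q$, some $m'\ge l+q$ is too small. By Lemma 2(b) at level $l$, this has probability at most

$$
\sum_{m'\ge l+q}\ \sum_{k>m'}e^{-z}(16\cdot4^{k-l})^{-8}\le\alpha/8 .
$$

Next put $\Delta=3\kappa4^{l+q}/s$. Suppose some integer $m'$ satisfies $L(T_{m'}G_l)>L(G_l)+\Delta$. Every such integer is below $l$, so there is a largest one, $m^*$. It does not depend on the second part of the data. By Lemma 2(a) at level $l$, except with probability $\alpha/8$,

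$$
\widehat D_{1/4}(T_{m^*}G_l,G_l)\ge7\Delta/8>\kappa4^l/s .
$$

Then $\hat m>m^*$, and the maximality of $m^*$ gives

$$
L(H_l)\le L(G_l)+\Delta. \tag{11}
$$

If there is no such $m'$, then (11) holds for every finite value of $\hat m$, and for $\hat m=-\infty$ by passing to the limit.

When $\hat m=-\infty$, the output is $0=H_l$, and (10) and (11) suffice. From now on, condition on the data through the second part, and assume $-\infty<\hat m\le l+q$. All $H_i$ and $F_k$ are then bounded by $2^{l+q}$, so Lemma 2(a) applies to them at level $l+q$.

*Steps 3 and 4: high scales are not rejected.* Consider the following inequalities, for all $k\ge l+2q$ and $i,i'\in\mathbb Z$:

$$
|(\widehat D_{-1/2}-D_{-1/2})(H_i,H_{i'})|\le\tfrac18\big(\|H_i-H_{i'}\|^2+b_{k,i}+b_{k,i'}\big), \tag{12}
$$

$$
|(\widehat D_{1/4}-D_{1/4})(F_k,H_i)|\le\tfrac18\big(\|F_k-H_i\|^2+b_{k,i}\big). \tag{13}
$$

The first refers to the third part of the data. The second refers to the fourth part, which is independent of $F_k$. Note that $b_{k,i}+b_{k,i'}\ge\kappa4^k2^{|i-k|+|i'-k|}/s$. By Lemma 2(a), the probability that any of the inequalities fails is at most

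$$
e^{-z}16^{-8}\sum_{k\ge l+2q}4^{-8(k-l-q)}\Big\{\Big(\sum_{i\in\mathbb Z}2^{-8|i|}\Big)^2+\sum_{i\in\mathbb Z}4^{-8|i|}\Big\}\le\alpha/8 .
$$

Suppose they all hold. Fix $k\ge l+2q$ and $i$, let $\nu$ be the vector in (4), and put

$$
V=\sum_{i'}\nu_{i'}\|H_{i'}-F_k\|^2,\qquad \rho=\|H_i-F_k\|^2,\qquad \bar b=\sum_{i'}\nu_{i'}b_{k,i'} .
$$

The variance identities are

$$
\sum_{i'}\nu_{i'}L(H_{i'})=L(F_k)+V,\qquad \sum_{i'}\nu_{i'}\|H_i-H_{i'}\|^2=\rho+V,
$$

$$
\sum_{i',i''}\nu_{i'}\nu_{i''}\|H_{i'}-H_{i''}\|^2=2V.
$$

With (12), they give

$$
c_k(\nu,\nu)\ge-V+\bar b-\tfrac14(V+\bar b),
$$

$$
c_k(i,\nu)\le L(H_i)-L(F_k)-V-\tfrac12(\rho+V)+b_{k,i}+\tfrac18(\rho+V+b_{k,i}+\bar b).
$$

By (4),

$$
L(F_k)-L(H_i)\le-\tfrac18V-\tfrac58\bar b-\tfrac38\rho+\tfrac98b_{k,i}.
$$

Now (13) yields

$$
\widehat D_{1/4}(F_k,H_i)\le-\tfrac38\rho+\tfrac98b_{k,i}+\tfrac14\rho+\tfrac18(\rho+b_{k,i})=\tfrac54b_{k,i}.
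$$

Thus no $k\ge l+2q$ is rejected, and $\hat k\le l+2q$.

*Step 4: the descent stops above every harmful scale.* Put $\Delta'=3\kappa4^{l+4q}/s$. For every $k\le l+2q$ we have $b_{k,l}\le\Delta'/3$. Let $k^*$ be the largest $k\in[\hat m,l+2q]$ with $L(F_k)>L(H_l)+\Delta'$, if there is one. It does not depend on the fourth part of the data. By Lemma 2(a), except with probability $\alpha/8$,

$$
\widehat D_{1/4}(F_{k^*},H_l)\ge7\Delta'/8>2b_{k^*,l}.
$$

Then $k^*$ is rejected, so $\hat k>k^*$. Since $\hat k\le l+2q$, whether or not $k^*$ exists we obtain

$$
L(F_{\hat k})\le L(H_l)+\Delta'. \tag{14}
$$

The exceptional probabilities add up to at most $\alpha$. By (8), $\Delta+\Delta'\le24\kappa4^{4q}r$. Adding (10), (11) and (14) proves (9). This completes the proof of Theorem 1. ∎

**PROOF OF THEOREM 2:** Let $g=\lfloor\log_2M\rfloor$, and consider the cells $((i-1)/(2n),\,i/(2n)]\cap(0,1)$ for $1\le i\le g$. Take the $2^g$ functions equal to $\pm\sqrt{Q/2}$, with one sign on each cell and the positive sign elsewhere. Repeat some of them to make a list of length $M$.

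Give the signs independent uniform priors. Each cell contains no design point with probability at least $1/2$. On that event its sign is still uniform given the data, so the posterior expected loss on the cell is at least the integral of $Q/2$ over it. The Bayes risk is therefore at least $\Psi(g/(2n))/4$. The first claim follows from $\log(eM)\le3g$ and the concavity of $\Psi$.

For the second claim, use the single cell $(0,\mu)$ with $\mu=\min\{1,z/n\}/2$. It is empty with probability $(1-\mu)^n\ge e^{-z}$, and on that event the data have the same law under both signs. Since $\|f_1-f_2\|^2=2\Psi(\mu)$, every function is at squared distance at least $\Psi(\mu)/2\ge\Psi(z/n)/4$ from one of $f_1,f_2$. ∎

**PROOF OF THEOREM 3:** Let $\bar\Phi$ be the standard normal tail function. Fix $\gamma\in(0,1)$ with $85C_0\sqrt\gamma\le1/6$. Put

$$
r^2=\tfrac12\log n,\qquad J=\lceil\gamma/\bar\Phi(r)\rceil,\qquad a=r\sqrt{J/n}.
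$$

For large $n$ we have $J\le n^{1/3}$ and $a\le1$. For every fixed $x$,

$$
J\,\bar\Phi(r+x/r)\to\gamma e^{-x}. \tag{15}
$$

Cut $[0,1]$ into $J$ equal cells, and let $u=ab_i$ on cell $i$, where $b\in\{-1,1\}^J$. Let $n_i$ be the number of observations in cell $i$, and let $S_i$ be the sum of their responses divided by $\sqrt{n_i}$ (zero if $n_i=0$). By Chernoff's bound, for large $n$, with probability at least $1-n^{-2}$,

$$
|n_iJ/n-1|\le r^{-2}\quad\text{for all }i.
$$

Given such a design, the variables $V_i=b_iS_i$ are independent $N(r_i,1)$, with $|r_i-r|\le1/r$.

Give $b$ the uniform prior. The Bayes error for $b_i$ is $\bar\Phi(r_i)$. An estimator whose average over cell $i$ does not have the sign $b_i$ loses at least $a^2/J=r^2/n$ there. By (15), for large $n$, every estimator has average risk at least $\gamma r^2/(3n)$.

The procedure $\delta_\pm$ estimates $b_i$ by the sign of $S_i$. If the product of these signs is not $\pm1$, respectively, it reverses the sign with the smallest $|S_i|$. This is Wagner's rule for decoding a parity check (Silverman and Balser (1954)).

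Consider the procedure whose subscript equals $\prod_ib_i$. Its number of wrong signs is at most

$$
2\,\#\{i:V_i\le0\text{ and }V_{i'}\le|V_i|\text{ for some }i'\ne i\}.
$$

Indeed, if no $V_i$ is negative there is no error. If exactly one is negative, there are two errors when it is counted above and none otherwise. If $k\ge2$ are negative, all of them are counted and there are at most $k+1$ errors.

Choose $x$ with $e^x=\gamma^{-1/2}$. By independence and (15), the expected number of errors is at most

$$
2\sum_i\Big\{P(V_i\le-x/r)+P(V_i\le0)\sum_{i'}P(V_{i'}\le x/r)\Big\}\le2(e+e^2)\gamma^{3/2}+o(1).
$$

Each error costs $4r^2/n$, and the excluded designs contribute at most $4n^{-2}$. Hence for large $n$ and every $b$, the better procedure has risk at most $85\gamma^{3/2}r^2/n$. The theorem follows with $c=\gamma/12$. ∎

**LEMMA 1:** *Run the mixing rule at level $m$ with experts bounded by $\min\{a,B\}$, where $a=2^m$. For an expert $(f_t)$ of initial weight $p$, let $\mathrm{Reg}=\sum_t\{L(g_t)-L(f_t)\}$. Put*

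$$
\phi(a)=E\big[\mathbf 1\{w>a\}\min\{aw,\,B^2w^2/a^2\}\big].
$$

*Then*

$$
E\exp\Big\{\frac{\mathrm{Reg}-32N\phi(a)-128a^2\log(1/p)}{256a^2}\Big\}\le1 .
$$

PROOF: Condition on $Z^t$, and drop the time index and the argument $X$. For any expert, put

$$
x=\eta d(Y-g),\qquad \mu=\eta d(u-g),\qquad v=\eta d^2/4\le1/64 .
$$

The exponent in (3) is $\omega=T_0(x)-v$, and $|\omega|\le3/2$. Hence $e^{\pm\omega}\le1\pm\omega+\omega^2$. With $\chi(x)=\min\{x^2,|x|\}$, we have $|T_0(x)-x|+2T_0(x)^2\le2\chi(x)$. It follows that

$$
e^{\pm\omega}\le1\pm(x-v)+2\chi(x)+v/32 .
$$

Now $E[(Y-g)^2\mid X]\le(w+a)^2$. Where $w\le a$, this gives $E[\chi(x)\mid X]\le v/4$. Where $w>a$, it gives $E[\chi(x)\mid X]\le h$, with

$$
h=4\eta\,\mathbf 1\{w>a\}\min\{aw,B^2w^2/a^2\}.
$$

Therefore

$$
E[e^{\omega}\mid X]\le1+\mu+2h,\qquad E[e^{-\omega}\mid X]\le1-(\mu-2v)+2h . \tag{16}
$$

The average of $\mu$ under the current weights is zero. So each update multiplies the total weight by a factor whose conditional expectation is at most $1+8\eta\phi(a)$. Let $S$ be the sum of the exponents of the given expert. Its final weight is $pe^S$, and thus

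$$
Ee^S\le p^{-1}e^{8N\eta\phi(a)} .
$$

Also $\mu-2v=\frac\eta2\{(g-u)^2-(f-u)^2\}$. Integrate the second bound in (16) over $X$, use $1+t\le e^t$, and iterate over time. This gives

$$
E\exp\{-S+\tfrac\eta2\mathrm{Reg}\}\le e^{8N\eta\phi(a)} .
$$

By the Cauchy–Schwarz inequality, $E\exp\{\frac\eta4\mathrm{Reg}\}\le p^{-1/2}e^{8N\eta\phi(a)}$. Since $\eta=1/(64a^2)$, this is the claim. ∎

**LEMMA 2:** *Let $m$ be admissible, let $x\ge1$, and put $b=\kappa x4^m/s$. For fixed functions as specified, each of the following events has probability at most $e^{-z}(16x)^{-8}$.*

*(a) For $|f|,|g|\le\min\{2^m,B\}$ and $|\theta|\le1$:*
$$
|\widehat D_\theta(g,f)-D_\theta(g,f)|>(\|f-g\|^2+b)/8 .
$$

*(b) For $|f|\le B$ and any integer $m'\ge m$:*
$$
\widehat D_{1/4}(T_{m'}f,f)>b .
$$

PROOF: Put $\beta=4^m/s$. It suffices to show that the corresponding event for a single block average has probability $p\le2^{10}\beta/b=1/(64x)$. The event for the median requires it to occur in at least half of the blocks, which has probability at most

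$$
(4p)^{K/2}\le(16x)^{-z-8}\le e^{-z}(16x)^{-8}.
$$

(a) With $d=f-g$, the variable being averaged is $\zeta=d\{2Y-(1-\theta)f-(1+\theta)g\}$. Split according to whether $w\le2^m$, and use $d^2\le4\min\{4^m,B^2\}$. This gives

$$
E\zeta^2\le4E[d^2(w+2^m)^2]\le16\cdot4^m\|d\|^2+64\cdot4^m\Gamma(2^m).
$$

A block average therefore has variance at most $16\beta\|d\|^2+64\beta^2\le16\beta(\|d\|^2+b)$. Chebyshev's inequality gives $p\le2^{10}\beta/b$.

(b) Let $g=T_{m'}f$ and $d=f-g$. If $B\le2^m$, then $d=0$ and there is nothing to prove. Otherwise

$$
E[Y^2\mathbf 1\{w>2^m\}]=\Gamma(2^m)\le\beta.
$$

The variable being averaged is $\zeta=2d(Y-g)-\frac34d^2$, and $dg=2^{m'}|d|$.

Where $w>2^m$, we have $\zeta\le2dY-\frac34d^2\le\frac43Y^2$. By Markov's inequality, these observations contribute more than $b/2$ to the block average with probability at most $8\beta/(3b)$.

Where $w\le2^m$, we have $d(u-g)\le0$, so $\zeta\le2d(Y-u)-\frac34d^2$. Condition on the covariates, and let $S$ be the block average of $d^2\mathbf 1\{w\le2^m\}$. The block average of $2d(Y-u)\mathbf 1\{w\le2^m\}$ has mean zero and variance at most $4\beta S$. These observations therefore contribute more than $b/2$ with probability at most

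$$
\frac{4\beta S}{(3S/4+b/2)^2}\le\frac{8\beta}{3b}.
$$

Thus $p\le6\beta/b$. ∎
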